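# Sharp Worst-Case Excitation Acquisition and Calibration Under Noise for an Unknown-Pose Range-Bearing Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle that calibrates an unknown-pose range-bearing relay by its own motion needs to know how long it may have to explore. Bagla's excitation supervisor reaches any trajectory-spread threshold $\bar S$ in finite time, but the published bound is stated without noise and gains almost nothing from a shorter packet interval $\bar T$. We determine the worst case of the same supervisor over all sequences of target estimates. For excitation amplitude $A$ and frequency $\omega$ with $\omega\bar T\le1/2$, acquisition takes at most $\omega^2\bar T\bar S/(cA^2)+2\pi/\omega$, with an explicit $c>0$. This improves the leading term by a factor of order $1/(\omega\bar T)$. As $\bar T\to0$, $c$ tends to $7/12-4/\pi^2$, which is the best possible constant. For large thresholds, tuning $\omega$ lowers the guarantee from order $\bar S^{1/2}$ to $\bar S^{1/3}$, the optimal order for speed-limited vehicles. Under isotropic Gaussian noise, the slowest admissible path yields a fixed-horizon yaw estimator with the minimax error exponent. With a closed-form estimator, decaying excitation, and a stable sampled gain, the loop converges almost surely from every start under Gaussian range-bearing noise. At the published parameters the guarantee falls from 698 packets to 37, against 32 observed.

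## I. Introduction

A relay of unknown position and yaw can guide a vehicle to a hidden target once it has seen the vehicle at two distinct known positions. The quality of this calibration is governed by the spread of the stored trajectory [1]. Bagla [2] built a supervisor on that quantity. Until the spread reaches a threshold, it sustains a rotating excitation and clips the part of the seeking input that opposes it. The main result of [2] bounds the duration of this phase, and a companion result gives local convergence without noise.

As [2] observes, its bound uses only two packets per half-period and exceeds the measured time by a factor of 22. We find the slowest path that the clipping rule allows. This path determines the true worst-case acquisition time. Used as a sequence of weights, it also gives a yaw estimator whose accuracy no feedback can spoil.

We keep the globally known trajectory of [1], [2]. The later anchor-free study [3] treats odometric poses. Its certification statement is conditional on informative windows being realized, and its seeking theorem gives an ultimate bound under assumed bounds on the estimation errors.

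Richness conditions for parameter convergence are classical [4]. Concurrent learning checks them on recorded data [5], and a recent scheme ties the excitation amplitude to the estimator covariance [6]. When regressors depend on past noise, general least-squares bounds carry a logarithmic penalty [7], [8]. Our fixed-horizon estimator avoids it by combining two established ideas: instrumental variables [9], and matching a filter to the least favorable signal in a convex class [10]. Logarithmic cost laws for adaptive root finding are due to Lai and Robbins [11] and Wei [12], although plain certainty equivalence can fail [13]. Liu [14] recently derived a logarithmic information floor for self-tuning regulators with unknown gain. Our recovery proof also passes through such a floor, which here comes from the fact that a wrong yaw preserves lengths.

This paper makes four contributions.

1. We characterize the worst-case acquisition time over all target estimates, and give an explicit bound whose leading constant is sharp under fast uniform sampling (Theorem 1).
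2. Under uniform sampling, we find the exact condition on the packet interval for guaranteed acquisition, and a tuning that attains the optimal cube-root order for large thresholds (Corollaries 1 and 2).
3. We bound the yaw error after finitely many packets under sub-Gaussian noise and arbitrary causal target estimates. At a fixed horizon with isotropic Gaussian noise, the error exponent is minimax (Theorem 2).
4. We prove global almost-sure recovery under Gaussian range-bearing noise, with closed-form registration in place of Gauss–Newton, positive excitation decay, and a stable sampled gain (Theorem 3).

## II. Measurement Model and Supervision Recap

Identify the plane with $\mathbb C$. Write $z^*$ for the conjugate of $z$, and $\bar z_n=n^{-1}\sum_{j\le n}z_j$ for a running mean. The target is $p$, the relay position is $x\ne p$, and $a=e^{i\psi}$ encodes the relay yaw.

Packets arrive at deterministic times $0\le t_1<t_2<\cdots$, with gaps $\Delta_j=t_{j+1}-t_j\in[\underline T,\bar T]$ and $\underline T>0$. *Uniform sampling* means $t_j=(j-1)\bar T$. At the known position $q_j$ the vehicle receives

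$$
\tilde\ell^v_j=a^*(q_j-x+\xi_j),\qquad \tilde\ell^t_j=a^*(p-x+\zeta_j), \tag{1}
$$

where $\xi_j,\zeta_j$ are measurement errors. The spread

$$
S_n=\sum_{j\le n}|q_j-\bar q_n|^2=\min_{z}\sum_{j\le n}|q_j-z|^2 \tag{2}
$$

is nondecreasing in $n$. The second expression also shows that the spread of a union of disjoint packet sets is at least the sum of their spreads.

The controller of [2], with $A,\omega,k>0$, $\lambda\ge0$, and initial epoch $t_0=0$, is

$$
q_{j+1}=q_j+\Delta_j\big(u^{\rm seek}_j+Ae^{-\lambda(t_j-t_0)}e^{i\omega t_j}\big). \tag{3}
$$

While $S_j<\bar S$, it is in the *underexcited mode*. It resets $t_0$ to $t_j$ and takes $u^{\rm seek}_j$ to be the projection of $-k(q_j-\hat p_j)$ onto

$$
\mathcal H_j=\{u:\chi_j\operatorname{Im}u\ge-\gamma A\},\qquad \chi_j=(-1)^{\lfloor\omega t_j/\pi\rfloor}.
$$

Here $\hat p_j$ is the current target estimate. From the release packet $\tau=\min\{n:S_n\ge\bar S\}$ onward, resets and projection stop. The allowance in [2] is $\gamma=e^{-\lambda\bar T}/\pi$. We permit any $\gamma\ge0$ and write $\mu=\omega\bar T$.

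**Fact 1 (Finite acquisition [2, Proposition 2]).** *In the noiseless model, suppose that $\gamma=e^{-\lambda\bar T}/\pi$, that $8\mu\le e^{-\lambda\bar T}$, and that all packets are retained. Then release occurs within time*

$$
\frac\pi\omega\Big(\Big\lceil\frac{2\bar S}{\delta^2}\Big\rceil+2\Big),\qquad \delta=\frac{Ae^{-\lambda\bar T}}{2\omega}.
$$

Section III makes no assumption on the errors. In Section IV, $q_j$ is measurable with respect to the past $\mathcal F_{j-1}$, and we use the two noise models of [2].

In the *isotropic model*, all $\xi_j,\zeta_j$ are independent centered Gaussians with covariance $\sigma^2I$, $\sigma>0$.

In the *native model*, ranges and bearings carry independent centered Gaussian errors with standard deviations $\sigma_r,\sigma_\theta>0$. We convert them to vectors and multiply by the usual debiasing factor $\kappa=e^{\sigma_\theta^2/2}$ [15]. If $\rho_j,\nu_j$ are the vehicle's range and bearing errors, then $\xi_j=\Xi_j(q_j)$, where

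$$
\Xi_j(q)=(q-x)(\kappa e^{i\nu_j}-1)+\kappa\rho_je^{i\nu_j}\frac{q-x}{|q-x|}. \tag{4}
$$

At $q=x$, read the quotient as $1$. Each $\Xi_j(q)$ has mean zero, and $\zeta_j$ is an independent copy of $\Xi_j(p)$.

## III. Worst-Case Excitation Theory

Call a path *admissible* if each of its steps satisfies

$$
\chi_j\operatorname{Im}(q_{j+1}-q_j)\ge d_j:=A\Delta_j(|\sin\omega t_j|-\gamma). \tag{5}
$$

Every underexcited step satisfies (5). Conversely, given such a step, the input $u=(q_{j+1}-q_j)/\Delta_j-Ae^{i\omega t_j}$ lies in $\mathcal H_j$ and is produced by the estimate $\hat p_j=q_j+u/k$. Thus the admissible paths are exactly those that the underexcited mode can generate.

Let $\underline S_n$ be the least spread of an admissible $n$-packet path. Define

$$
n^\star(\bar S)=\min\{n:\underline S_n\ge\bar S\},\qquad T^\star(\bar S)=t_{n^\star(\bar S)}-t_1,
$$

with both infinite if there is no such $n$.

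**Lemma 1 (Slowest admissible path).** *Let $y^\circ$ be the point of least Euclidean norm in*

$$
P_n=\{y\in\mathbb R^n:\chi_j(y_{j+1}-y_j)\ge d_j\text{ for all }j<n\}.
$$

*Then $\sum_jy^\circ_j=0$ and $\|y^\circ\|^2=\underline S_n$, and every admissible path satisfies*

$$
\sum_{j\le n}y^\circ_j\operatorname{Im}q_j\ge\underline S_n. \tag{6}
$$

*Moreover, for $\bar S>0$, the supremum of $\tau$ over all sequences of target estimates is $n^\star(\bar S)$.*

*Proof.* The set $P_n$ is nonempty, closed, convex, and invariant under adding a constant to all coordinates. Hence $y^\circ$ exists and has zero sum. Horizontal motion only adds spread, so (2) gives $\underline S_n=\|y^\circ\|^2$. The optimality condition $\langle y^\circ,y-y^\circ\rangle\ge0$ for $y\in P_n$ is (6).

If $\tau>n$, the first $n$ positions form an admissible path, so $\underline S_n\le S_n<\bar S$. Conversely, if $\underline S_n<\bar S$, a translate of the path $iy^\circ$ stays underexcited through packet $n$ and gives $\tau>n$. ∎

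So $T^\star$ is the exact worst-case acquisition time. To evaluate it, set

$$
c(\gamma,\mu)=\frac2\pi\int_0^{\pi/2-\mu}(\sin\phi-\gamma\phi-\mu)_+^2\,d\phi,\qquad s=\frac{\pi\,c(\gamma,\mu)A^2}{\omega^3\bar T}. \tag{7}
$$

**Lemma 2 (Spread of a half-period).** *Let $\mu\le1/2$, and let $H=[m\pi/\omega,(m+1)\pi/\omega)$, with $m$ an integer, begin at or after $t_1$. If (5) holds between consecutive packets in $H$, then the packets in $H$ have spread at least $s$.*

*Proof.* Use the phase $\theta=\omega t-m\pi$ and the height $y=(-1)^m(\omega/A)\operatorname{Im}q$. Let $[\theta]\in(\theta-\mu,\theta]$ be the phase of the last packet at or before $\theta$, and let $\tilde y(\theta)$ be the height at that packet.

Fix $\phi\in[0,\pi/2-\mu]$ and put $\theta_\pm=\pi/2\pm\phi$. Both $[\theta_\pm]$ lie in $(0,\pi)$, so summing (5) gives

$$
\tilde y(\theta_+)-\tilde y(\theta_-)\ge\int_{[\theta_-]}^{[\theta_+]}(\sin[\theta]-\gamma)\,d\theta\ge\int_{\theta_-}^{\theta_+}(\sin[\theta]-\gamma)\,d\theta-\mu .
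$$

For the second inequality we may assume $\gamma<1$, since otherwise $s=0$. The integrand lies in $[-\gamma,1-\gamma]$, so moving the two endpoints costs at most $\gamma\mu+(1-\gamma)\mu$.

Next, $\sin\theta-\sin[\theta]\le\int_{\theta-\mu}^{\theta}(\cos u)_+\,du$. The integral of this bound over $[\theta_-,\theta_+]$ is at most $\mu\int_0^\pi(\cos u)_+\,du=\mu$. Therefore

$$
\tilde y(\theta_+)-\tilde y(\theta_-)\ge2(\sin\phi-\gamma\phi-\mu).
$$

For every real $z$ it follows that

$$
(\tilde y(\theta_+)-z)^2+(\tilde y(\theta_-)-z)^2\ge2(\sin\phi-\gamma\phi-\mu)_+^2 .
$$

Integrate over $\phi$. Each packet occupies a phase interval of length at most $\mu$, so

$$
\mu\sum_{t_j\in H}(y_j-z)^2\ge\int_\mu^{\pi-\mu}(\tilde y-z)^2\,d\theta\ge\pi c(\gamma,\mu).
$$

Minimize over $z$ and multiply by $A^2/(\omega^2\mu)$. ∎

**Theorem 1 (Sharp acquisition of excitation).** *Let $\bar S>0$, $\mu\le1/2$, and $c(\gamma,\mu)>0$. The last condition is automatic if $\gamma\le1/\pi$, and it holds for any $\gamma<1$ once $\mu$ is small enough.*

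*(a) For every estimator and every error sequence,*

$$
t_\tau-t_1\le T^\star(\bar S)\le\frac\pi\omega\Big(\Big\lceil\frac{\bar S}{s}\Big\rceil+1\Big)\le\frac{\omega^2\bar T\bar S}{c(\gamma,\mu)A^2}+\frac{2\pi}\omega. \tag{8}
$$

*The term $+1$ can be dropped if $t_1=0$. If $\gamma\le1/\pi$ and $\mu\le1/8$, then $s\ge A^2/(5\omega^3\bar T)$.*

*(b) Under uniform sampling,*

$$
T^\star(\bar S)\ge\frac{\omega^2\bar T\bar S}{\big(\sqrt{c(\gamma,0)}+5\mu\big)^2A^2}-\frac{2\pi}\omega. \tag{9}
$$

*(c) Under uniform sampling with $k\bar T\le1$, the noiseless run with $q_1=p$ and $\hat p_j\equiv p$ has $t_\tau-t_1\ge\omega^2\bar T\bar S/(9A^2)$.*

The leading constants in (8) and (9) agree as $\mu\to0$. For $\gamma\le2/\pi$, direct integration gives

$$
c(\gamma,0)=\frac12-\frac{4\gamma}\pi+\frac{\pi^2\gamma^2}{12},\qquad c(1/\pi,0)=\frac7{12}-\frac4{\pi^2}\approx0.178 .
$$

Fact 1 credits each half-period with spread $\delta^2/2$. Under its hypotheses, $s$ is larger by a factor of at least $8/(5\mu)\ge12.8$. Part (c) shows that the leading term has the correct order even when the estimator is perfect.

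*Proof.* If $\gamma\le1/\pi$ and $\mu\le1/2$, the integrand in (7) is positive at $\phi=1<\pi/2-\mu$. For any $\gamma<1$ we have $c(\gamma,0)>0$, and $c$ is continuous.

(a) Put $N=\lceil\bar S/s\rceil$. The interval of length $(N+1)\pi/\omega$ starting at $t_1$ contains $N$ complete half-periods. If $t_1=0$, length $N\pi/\omega$ suffices. By Lemma 2 and (2), every admissible path has spread at least $Ns\ge\bar S$ at the last packet of these half-periods. With Lemma 1 this gives (8).

For the bound on $s$, note that $\sin\phi-\phi/\pi-1/8$ is concave on $[0,\pi/2]$. At $\phi=0.2,\,0.6,\,1,\,1.4$ it exceeds $0,\,0.24,\,0.39,\,0.41$, respectively. The square of the piecewise linear interpolant of these values has integral greater than $0.11$. Since $1.4<\pi/2-1/8$, we obtain $\pi c(\gamma,\mu)>1/5$.

(b) For $\theta=m\pi+\pi/2+\phi$ with $|\phi|\le\pi/2$, define

$$
Y(\theta)=(-1)^m\operatorname{sgn}(\phi)\,(\sin|\phi|-\gamma|\phi|)_+ .
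$$

This function is continuous and 1-Lipschitz. Its square is $\pi$-periodic with mean $c(\gamma,0)$. Almost everywhere,

$$
(-1)^mY'(\theta)\ge|\sin\theta|-\gamma. \tag{10}
$$

Indeed, equality holds where $Y\ne0$. Where $Y=0$ and $\phi\ne0$, we have $|\sin\theta|=\cos\phi\le\sin\phi/\phi\le\gamma$.

We follow $Y$ as closely as (5) permits. With $\theta_j=(j-1)\mu$, let $y_1=Y(0)$ and

$$
\chi_jy_{j+1}=\max\{\chi_jY(\theta_{j+1}),\ \chi_jy_j+\mu(|\sin\theta_j|-\gamma)\}.
$$

The path $i(A/\omega)y_j$ is admissible. The deviation $D_j=y_j-Y(\theta_j)$ satisfies

$$
\chi_jD_{j+1}=(\chi_jD_j+f_j)_+,\qquad f_j=\mu(|\sin\theta_j|-\gamma)-\chi_j\big(Y(\theta_{j+1})-Y(\theta_j)\big).
$$

At the first packet of a half-period, $\chi_jD_j\le0$, because either $j=1$ or $\chi_j=-\chi_{j-1}$. At most $\pi/\mu$ steps stay inside that half-period, and (10) gives $f_j\le\mu^2/2$ for each of them. The step leaving it has $f_j\le2\mu$. Hence $|D_j|\le(\pi/2+2)\mu<4\mu$ for all $j$.

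Consequently $|y_j-Y(\theta)|\le5\mu$ on $[\theta_j,\theta_{j+1}]$. Minkowski's inequality on $[0,n\mu]$ gives

$$
\mu\sum_{j\le n}y_j^2\le\big(\sqrt{c(\gamma,0)}+5\mu\big)^2(n\mu+\pi).
$$

At $n=n^\star$ the left side is at least $\mu\omega^2\bar S/A^2$. Since $T^\star=(n^\star-1)\bar T$ and $\bar T\le\pi/\omega$, (9) follows.

(c) Projection can only shrink the vertical seeking input toward zero. Before release, each coordinate $y_j$ of $(\omega/A)(q_j-p)$ therefore obeys

$$
y_{j+1}=(1-h_j)y_j+\mu f(\theta_j),\qquad y_1=0,\qquad h_j\in[0,1],
$$

with $f=\cos$ or $f=\sin$. Thus $y_n$ is a weighted sum of the terms $\mu f(\theta_j)$, $j<n$, with weights that are nondecreasing in $j$ and lie in $[0,1]$. Every sum of consecutive terms has modulus at most $\mu/\sin(\mu/2)<2.03$. Summation by parts gives $|y_n|<2.03$. Hence $|q_n-p|\le3A/\omega$ for $n\le\tau$, and $\bar S\le S_\tau\le9(\tau-1)A^2/\omega^2$. ∎

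Fast sampling is used for the explicit rate. Acquisition itself needs much less.

**Corollary 1 (Limits of supervision).** *If $\gamma\ge1$, then $T^\star(\bar S)=\infty$ for every $\bar S>0$. If sampling is uniform and $\gamma<\sqrt3/2$, which includes the allowance of [2], then $T^\star(\bar S)$ is finite for $\bar S>0$ if and only if $\omega\bar T\notin\pi\mathbb Z$.*

*Proof.* If $\gamma\ge1$, or if sampling is uniform and $\mu\in\pi\mathbb Z$, then all $d_j\le0$ and the constant path is admissible. If $\mu\notin\pi\mathbb Z$, the multiples of $\mu$ modulo $\pi$ are either dense or cycle through a subgroup of order at least two. In both cases they visit $[\pi/3,2\pi/3]$ infinitely often. Each visit forces a step of length at least $A\bar T(\sqrt3/2-\gamma)$. Finally, $4S_n\ge\sum_{j<n}|q_{j+1}-q_j|^2$. ∎

For every choice of $\omega$, the bound in Fact 1 is at least $8\pi\omega\bar S/A^2+2\pi/\omega\ge8\pi\sqrt{\bar S}/A$. Theorem 1 lowers this exponent.

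**Corollary 2 (Cube-root acquisition).** *Let sampling be uniform, $\gamma\le1/\pi$, and $\bar S\ge103A^2\bar T^2$. With $\omega=(A^2/(5\bar T\bar S))^{1/3}$,*

$$
T^\star(\bar S)\le\pi\,(5\bar T\bar S/A^2)^{1/3}.
$$

*Conversely, at this packet rate, every vehicle with speed at most $u_{\max}$ needs time at least $(12\bar T\bar S/u_{\max}^2)^{1/3}-\bar T$ to reach spread $\bar S$.*

*Proof.* The chosen frequency gives $\mu\le1/8$, so $s\ge\bar S$ and one half-period suffices. For the converse,

$$
S_n=\frac1n\sum_{j<l\le n}|q_l-q_j|^2\le u_{\max}^2\bar T^2\,\frac{n(n^2-1)}{12}. \qquad\blacksquare
$$

Saturating the projected seeking input at norm $A$ keeps it in $\mathcal H_j$. The upper bound is therefore attained with speed at most $2A$, and the leading terms of the two bounds then differ by a factor below four.

## IV. Calibration and Target Seeking Under Noise

The threshold rule of [2] rests on the variance $\sigma^2/S_n$, computed in a linearized model along a fixed path. In closed loop the path depends on the noise. The following results require neither linearization nor a fixed path.

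The finite-sample bounds use the sub-Gaussian condition

$$
\mathbb E\big[e^{\operatorname{Re}(z\xi_j^*)}\mid\mathcal F_{j-1}\big]\le e^{\sigma^2|z|^2/2}\qquad\text{for all }z\in\mathbb C. \tag{11}
$$

It holds in the isotropic model. In the native model it holds with $\sigma^2=\kappa^2(\sigma_r^2+r_{\max}^2\sigma_\theta^2)$ whenever $|q_j-x|\le r_{\max}$. To see this, integrate out $\rho_j$ in (4), and then apply $\mathbb Ee^{f-\mathbb Ef}\le e^{\sigma_\theta^2\operatorname{Lip}(f)^2/2}$ to the remaining function of $\nu_j$ [16, Theorem 5.5]. Setting $\xi_j=0$ at larger ranges shows that, in the native model, the bounds below apply to failures that occur while all ranges so far are at most $r_{\max}$.

Yaw errors are wrapped to $(-\pi,\pi]$. Fix a tolerance $\epsilon_\psi\in(0,\pi/2]$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Minimax calibration at a fixed horizon).** *Fix $n$ with $\underline S_n>0$, and keep the controller in its underexcited mode until packet $n$. With $y^\circ$ from Lemma 1, set*

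$$
\check\psi=\arg\sum_{j\le n}y^\circ_jq_j-\arg\sum_{j\le n}y^\circ_j\tilde\ell^v_j,\qquad z=\frac{\sqrt{\underline S_n}\,\sin\epsilon_\psi}{\sigma}.
$$

*(a) In the isotropic model, for every state $(p,x,\psi)$ and every causal rule producing the estimates $\hat p_j$,*

$$
\mathbb P(|\check\psi-\psi|\ge\epsilon_\psi)\le e^{-z^2/2}.
$$

*Under (11) alone, this probability is at most $(1+z^2/2)\,e^{1-z^2/2}$.*

*(b) In the isotropic model, there is an admissible path along which every yaw estimator, at some state, errs by at least $\epsilon_\psi$ with probability at least $\Phi(-z)$.*

*Proof.* (a) Put $D=\sum_jy^\circ_jq_j$ and $W=\sum_jy^\circ_j\xi_j$. The weights sum to zero, so $\sum_jy^\circ_j\tilde\ell^v_j=a^*(D+W)$. Although $D$ depends on the noise, (6) gives $|D|\ge\underline S_n$ on every realization. Hence, whenever $|W|<\underline S_n\sin\epsilon_\psi$,

$$
|\check\psi-\psi|=|\arg(1+W/D)|<\epsilon_\psi .
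$$

Failure thus requires $|X|\ge z$, where $X=W/(\sigma\sqrt{\underline S_n})$. The weights are deterministic and have squared norm $\underline S_n$. In the isotropic model $X$ is therefore a standard planar Gaussian, and $\mathbb P(|X|\ge z)=e^{-z^2/2}$.

Under (11), $\mathbb Ee^{\operatorname{Re}(uX^*)}\le e^{|u|^2/2}$. Averaging over a centered Gaussian $u$ with variance $t<1$ per axis gives $\mathbb Ee^{t|X|^2/2}\le(1-t)^{-1}$. Apply Markov's inequality with $1-t=(1+z^2/2)^{-1}$.

(b) Take a translate of the path $iy^\circ$. Consider the two states

$$
a_\pm=e^{\pm i\epsilon_\psi},\qquad x_\pm=\bar q_n+a_\pm l,\qquad p_\pm=x_\pm+a_\pm l',
$$

where $l,l'\ne0$ are fixed. The target packets have the same law in both states. The vehicle packets have means $a_\pm^*(q_j-\bar q_n)-l$, so the two mean vectors are at distance $2\sqrt{\underline S_n}\sin\epsilon_\psi=2\sigma z$. The optimal test between them has average error probability $\Phi(-z)$. An estimate with error below $\epsilon_\psi$ identifies the state, which proves the claim. ∎

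Since $\log\Phi(-z)\sim-z^2/2$, the two error exponents coincide. For $\alpha\in(0,1)$, put

$$
B_\alpha=\frac{2\sigma^2\log(1/\alpha)}{\sin^2\epsilon_\psi}.
$$

In the isotropic model, exploring for time $T^\star(B_\alpha)$ calibrates the yaw with probability at least $1-\alpha$. As $\alpha\to0$, the factor $2$ in the required spread $B_\alpha$ cannot be reduced. The tuned supervisor is also of optimal order among all speed-limited controllers.

**Corollary 3 (Optimal order of calibration time).** *Consider the isotropic model with uniform sampling, $\gamma\le1/\pi$, $\alpha\le1/16$, and $B_\alpha\ge103A^2\bar T^2$. With $\omega$ tuned as in Corollary 2 for $\bar S=B_\alpha$, the estimator $\check\psi$ fails with probability at most $\alpha$ at a horizon of at most $\pi(5\bar TB_\alpha/A^2)^{1/3}$. Any causal controller with speed at most $u_{\max}$, paired with any estimator, needs a fixed horizon of at least*

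$$
\big(3\bar TB_\alpha/(8u_{\max}^2)\big)^{1/3}-\bar T
$$

*to give this guarantee at all states.*

*Proof.* The upper bound combines Corollary 2 and Theorem 2. For the lower bound, use the two states above with $q_1$ in place of $\bar q_n$. By the chain rule, the relative entropy between the laws of the first $n$ packets is

$$
K=\frac{2\sin^2\epsilon_\psi}{\sigma^2}\sum_{j\le n}\mathbb E|q_j-q_1|^2\le\frac{2u_{\max}^2\bar T^2n^3\sin^2\epsilon_\psi}{3\sigma^2}.
$$

The two error probabilities of any test sum to at least $e^{-K}/2$ [17, Chapter 2]. Hence $K\ge\log(1/(4\alpha))\ge\frac12\log(1/\alpha)$. Solve for $(n-1)\bar T$. ∎

A fixed horizon forgoes the early release that incidental motion allows. For use at the stopping time $\tau$ and afterwards, we take the classical registration estimator [18], whose weighted form appears in [3]:

$$
C_n=\sum_{j\le n}(q_j-\bar q_n)(\tilde\ell^v_j)^*,\qquad \hat a_n=e^{i\hat\psi_n}=\frac{C_n}{|C_n|},
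$$

$$
\hat x_n=\bar q_n-\frac{\hat a_n}{n}\sum_{j\le n}\tilde\ell^v_j,\qquad \hat p_n=\hat x_n+\frac{\hat a_n}{n}\sum_{j\le n}\tilde\ell^t_j. \tag{12}
$$

Set $\hat a_n=1$ if $C_n=0$. Substituting (1) gives

$$
C_n=a(S_n+M_n),\qquad M_n=\sum_{j\le n}(q_j-\bar q_n)\xi_j^*. \tag{13}
$$

The next bound is an application of the method of mixtures [8].

**Proposition 1 (Accuracy at release).** *Assume (11). With probability at least $1-\alpha$, we have $|\hat\psi_n-\psi|<\epsilon_\psi$ at every $n$ for which*

$$
S_n\ge\frac{4\sigma^2}{\sin^2\epsilon_\psi}\log\frac{2(n+1)}\alpha. \tag{14}
$$

*In particular, this covers the release packet if $\bar S$ is at least the right side of (14) at $n=n^\star(\bar S)$. Under the hypotheses of Theorem 1, all sufficiently large $\bar S$ qualify.*

*Proof.* By (13), failure at packet $n$ implies $\operatorname{Re}(u(S_n+M_n))\ge0$ for one of the two values $u=e^{\pm i(\epsilon_\psi+\pi/2)}$. Equivalently, $\operatorname{Re}(uM_n)\ge S_n\sin\epsilon_\psi$.

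Fix $u$, let $m=\sin\epsilon_\psi/(2\sigma^2)$, and put $z_j(b)=m\,u\,(q_j-q_1)+b$. By (11),

$$
Z_n=\frac{\sigma^2}{2\pi}\int_{\mathbb C}\exp\Big(\sum_{j\le n}\Big[\operatorname{Re}(z_j(b)\xi_j^*)-\frac{\sigma^2}2|z_j(b)|^2\Big]-\frac{\sigma^2}2|b|^2\Big)\,db
$$

is a nonnegative supermartingale with $Z_0=1$. Substitute $b=b'-m\,u\,(\bar q_n-q_1)$. The exponent becomes

$$
m\operatorname{Re}(uM_n)-\frac{\sigma^2m^2}2\big(S_n+|\bar q_n-q_1|^2\big)-\frac{(n+1)\sigma^2}2|b'|^2
$$

plus a real-linear function of $b'$, which can only increase the integral. Since $|\bar q_n-q_1|^2\le S_n$,

$$
Z_n\ge(n+1)^{-1}\exp\big(m\operatorname{Re}(uM_n)-\sigma^2m^2S_n\big).
$$

Failure together with (14) therefore forces $Z_n\ge2/\alpha$ for one of the two values of $u$. By Ville's maximal inequality, each has probability at most $\alpha/2$ of ever doing so. Finally, $\tau\le n^\star(\bar S)$, and $n^\star$ grows at most linearly in $\bar S$ by (8). ∎

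The recovery result [2, Proposition 3] assumes noiseless data and entry into the local convergence basin of Gauss–Newton. With the estimator (12), neither assumption is needed, and ranges need not be bounded in advance.

**Theorem 3 (Global closed-loop recovery).** *Consider (3) with the estimator (12), in the isotropic or native model, with $\lambda>0$ and $k\bar T<2$. Suppose that the hypotheses of Theorem 1 hold, or that $\bar S=0$. Then for every state and every initial position, almost surely,*

$$
\hat a_n\to a,\qquad \hat x_n\to x,\qquad |\hat p_n-p|+|q_n-p|=O\Big(\sqrt{\tfrac{\log n}{n}}\Big),\qquad S_n\sim v\log n .
$$

*Here $v=4\sigma^2$ in the isotropic model, and $v=2\kappa^2\sigma_r^2+2(\kappa^2-1)|p-x|^2$ in the native model.*

*Proof.* All estimates below hold almost surely, with finite random constants.

Let $e_j=q_j-p$. Write $\xi_j=\xi_j^\circ+\xi_j'$, where $\xi_j^\circ=\Xi_j(p)$ in the native model and $\xi_j^\circ=\xi_j$ in the isotropic model. The $\xi_j'$ are martingale differences. In the native model, (4) gives

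$$
|\xi_j'|\le L_j|e_j|,\qquad L_j=1+\kappa+2\kappa|\rho_j|/|p-x|.
$$

In the isotropic model take $L_j=0$. Put $\eta_j=\zeta_j-\xi_j$ and $\eta_j^\circ=\zeta_j-\xi_j^\circ$. The $\eta_j^\circ$ are i.i.d. and centered, with $\mathbb E|\eta_j^\circ|^2=v$. Define

$$
g_n=\hat a_na^*,\qquad b_n=\bar e_n-\bar\eta_n,\qquad V_n=1+\sum_{j\le n}|e_j|^2=1+S_n+n|\bar e_n|^2 .
$$

Then $|g_n|=1$, the sequence $V_n$ is predictable, and (12) gives

$$
\hat p_n-\bar q_n=-g_nb_n,\qquad \hat p_n-p=\bar\eta_n+(1-g_n)b_n. \tag{15}
$$

Release occurs in finite time, so with $h_n=k\Delta_n$,

$$
q_{n+1}=(1-h_n)q_n+h_n\hat p_n+w_n, \tag{16}
$$

where $w_n$ decays geometrically. The finitely many projected steps are absorbed into $w_n$. Also $h_n\ge k\underline T$ and $\sup_n|1-h_n|<1$.

We use the martingale strong law [19, Theorems 2.17 and 2.18]. If $X_j$ are martingale differences and $B_j>0$ is predictable and nondecreasing, then $\sum_{j\le n}X_j=o(B_n)+O(1)$ on the event $\sum_j\mathbb E[|X_j|^2\mid\mathcal F_{j-1}]/B_j^2<\infty$.

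*Step 1: noise bounds.* By Cauchy–Schwarz and the law of large numbers for $L_j^2$, both $|\bar e_n|$ and $|\bar\xi'_n|$ are $O(\sqrt{V_n/n})$. Equation (15) then gives $|\hat p_n-p|=O(1+\sqrt{V_n/n})$. Since (16) is a stable recursion and $V_n$ is nondecreasing, $|e_n|^2\le C\max(1,V_n/n)$. Therefore

$$
\frac{|e_n|^4}{V_n^2}\le C\frac{|e_n|^2}{V_n^2}+\frac{C^2}{n^2}.
$$

The right side is summable, because $|e_n|^2/V_n^2\le1/V_{n-1}-1/V_n$. Cauchy–Schwarz then gives $\sum_n|e_n|^2/(n^{2/3}V_n)<\infty$.

Apply the strong law to $e_j\xi_j^*$ with $B_j=V_j$, and to $\xi_j'$ with $B_j=j^{1/3}V_j^{1/2}$. This yields

$$
\sum_{j\le n}e_j\xi_j^*=o(V_n)+O(1),\qquad |\bar\xi_n'|^2=O(n^{-4/3}V_n). \tag{17}
$$

Together with the law of the iterated logarithm for the i.i.d. parts, it gives

$$
n|\bar\xi_n|^2+n|\bar\eta_n|^2=O(n^{-1/3}V_n+\log\log n). \tag{18}
$$

*Step 2: tracking error produces spread.* By (15) and (16),

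$$
-h_jg_jb_j=(q_{j+1}-\bar q_j)-(1-h_j)(q_j-\bar q_j)-w_j .
$$

The increments of the spread satisfy

$$
S_{j+1}-S_j=\frac{j}{j+1}|q_{j+1}-\bar q_j|^2=\frac{j+1}{j}|q_{j+1}-\bar q_{j+1}|^2 .
$$

Since $|g_j|=1$, whatever the yaw error,

$$
\sum_{j<n}|b_j|^2=O(1+S_n). \tag{19}
$$

For $n/2\le j<n$, write $\bar e_n=(\bar q_n-\bar q_j)+b_j+\bar\eta_j$, and note that $j|\bar q_n-\bar q_j|^2\le S_n$. Square, sum over these $j$, and use (18) and (19):

$$
n|\bar e_n|^2=O(S_n+n^{-1/3}V_n+\log\log n).
$$

Inserting this into the definition of $V_n$ and absorbing $n^{-1/3}V_n$ gives

$$
V_n=O(S_n+\log\log n). \tag{20}
$$

*Step 3: the spread diverges.* Let $Q_n=\sum_{j\le n}|\bar\eta_j^\circ|^2$. We first recall why $Q_n\sim v\log n$ (compare [11]). Telescoping $n|\bar\eta_n^\circ|^2$ gives

$$
n|\bar\eta_n^\circ|^2+\sum_{j<n}\frac j{j+1}|\bar\eta_j^\circ|^2=\sum_{j\le n}\frac{|\eta_j^\circ|^2}j+2\operatorname{Re}\sum_{j<n}\frac j{j+1}\bar\eta_j^\circ(\eta_{j+1}^\circ)^* .
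$$

The left side is $Q_{n-1}+O(\log\log n)$. The first sum on the right is asymptotic to $v\log n$, by the law of large numbers and summation by parts. The second is $o(Q_{n-1})+O(1)$ by the martingale strong law. This proves the claim.

Now $\bar\eta_j^\circ=\bar e_j-b_j+\bar\xi_j'$. Hardy's inequality gives $\sum_{j\le n}|\bar e_j|^2\le4V_n$, so (17) and (19) imply $Q_{n-1}=O(V_n)$. Combining this with (20),

$$
\log n=O(V_n),\qquad V_n=O(S_n). \tag{21}
$$

*Step 4: calibration.* We have $M_n=\sum_{j\le n}e_j\xi_j^*-n\bar e_n(\bar\xi_n)^*$ and $n|\bar e_n|^2\le V_n$. By (17), (18), and (21), $M_n=o(V_n)=o(S_n)$. Equation (13) now gives $g_n\to1$.

*Step 5: tracking.* Put $f_j=e_j-\bar\eta_j^\circ$ and $r_j=(1-g_j)b_j-\bar\xi_j'$. By (15) and (16),

$$
f_{j+1}=(1-h_j)f_j+h_jr_j+\big(w_j+\bar\eta_j^\circ-\bar\eta_{j+1}^\circ\big).
$$

The last term is square-summable, since $\mathbb E|\bar\eta_j^\circ-\bar\eta_{j+1}^\circ|^2=v/(j(j+1))$. As $g_j\to1$ and $V_n\to\infty$, (17) and (19) give $\sum_{j<n}|r_j|^2=o(V_n)$. Stability of the recursion then gives $\sum_{j\le n}|f_j|^2=o(V_n)$. Hence $V_n\sim Q_n\sim v\log n$. Moreover,

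$$
\sqrt n\,|\bar e_n|\le\Big(\sum_{j\le n}|f_j|^2\Big)^{1/2}+\frac1{\sqrt n}\sum_{j\le n}|\bar\eta_j^\circ|=o\big(\sqrt{\log n}\big),
$$

so $S_n\sim v\log n$ as well. The rate for $\hat p_n$ follows from (15) and (18), and (16) transfers it to $q_n$. Finally, $\hat x_n=\bar q_n-g_n(\bar q_n-x+\bar\xi_n)\to x$. ∎

**Remark 1 (What supervision saves).** The case $\bar S=0$ is the fixed decaying schedule used as a baseline in [2], here run with the estimator (12). By Theorem 3, it almost surely needs $\exp((1+o(1))B/v)$ packets to reach spread $B$ as $B\to\infty$. Supervision reduces this to $O(B)$ at a fixed frequency, and to $O(B^{1/3})$ with the tuning of Corollary 2.

## V. Validation Against Published Runs

We evaluate the bounds at the parameters of [2]; no new simulation is involved. Sampling is uniform, with $A=0.25$ m/s, $\omega=0.45$ rad/s, $\bar T=0.08$ s, and $\lambda=2\ \mathrm s^{-1}$. Thus $\mu=0.036$ and $\gamma\approx0.2712$. Equation (7) gives $s\approx4.83$, about 170 times the value $\delta^2/2\approx0.028$ used in Fact 1.

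For $\bar S=0.16$, the exact worst case is easy to compute. Let $y_1=0$ and $y_{j+1}=y_j+d_j$, and take $n=36$ or $n=37$. All phases are below $\pi/2$, so this sequence is convex. Its mean is positive, so $y_j-\bar y_n$ changes sign once and has nonnegative tail sums. Every other point of $P_n$ differs from $y$ by a nondecreasing sequence. Summation by parts therefore shows that $y$ has the least spread. The finite sums give $\underline S_{36}\approx0.149$ and $\underline S_{37}\approx0.175$, so $n^\star=37$.

**Table I. Acquisition time.**

| $\bar S$ | Fact 1 | Theorem 1(a) | Exact worst case | Reported in [2] |
|---|---|---|---|---|
| 0.16 | 55.9 s (698 packets) | 7.0 s | 2.88 s (packet 37) | 2.5 s (packet 32) |
| 9.04 | 2269 s | 14.0 s | not computed | 8.7 s (mean packet 109.2) |

In the isotropic model with $\sigma=0.02$ m, Theorem 2 shows that one half-period of exploration gives a yaw error below $0.05$ rad with probability greater than $1-10^{-6}$.

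## VI. Finite-Memory Deployment

Lemma 2 concerns a single half-period, so the cumulative window of Fact 1 is unnecessary for acquisition.

**Corollary 4 (Rolling-window acquisition).** *Under the hypotheses of Theorem 1, let $T_0=(\lceil\bar S/s\rceil+1)\pi/\omega$. Suppose the supervisor computes the spread over a window that contains all packets from the last $T_0$ seconds. Then every underexcited episode ends within time $T_0$, for every estimator and every error sequence.*

*Proof.* An episode lasting longer would contain $\lceil\bar S/s\rceil$ complete half-periods within its first $T_0$ seconds. At the last packet of these half-periods, the window holds all of their packets. By Lemma 2 its spread is at least $\bar S$, a contradiction. ∎

## VII. Conclusion

The worst-case acquisition time of the supervisor in [2] is determined by a least-norm admissible path. Under fast uniform sampling its leading term is $\omega^2\bar T\bar S/(c(\gamma,0)A^2)$, and for large thresholds a tuned frequency attains the optimal cube-root order. The same path gives a fixed-horizon yaw estimator with the minimax error exponent under isotropic Gaussian noise. With closed-form registration, positive decay, and $k\bar T<2$, the noisy loop converges globally.

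The sharp constant is a worst case over target estimates, so a particular estimator may release sooner. We have not analyzed the Gauss–Newton implementation under noise, the minimax exponent for native range-bearing errors, or the odometric setting of [3].
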